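# The Effects of Mutation on Noisy Truncation Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goschin, Littman, and Ackley proved that, in an infinite population without mutation, truncation selection on noisy fitness converges to the genome with the best quantile. We ask how far convergence extends once mutation is added. Under uniform mutation it extends to all continuous fitness distributions with full support. Under local mutation it can fail at arbitrarily small mutation rates. Let θ be the surviving fraction, and take any mutation operator whose moves can be undone, whose graph has diameter at least 4000, and which leaves each genome unchanged with probability above max(θ, 1/2). We construct Gaussian fitness distributions under which almost no initial population converges. With standard bit mutation on long strings, the same failure occurs on OneMax with a suitable additive noise. Finally, on a new problem called "FloorMax", with L bits and a mutation rate below the error threshold, the mean distance of a uniformly initialized population from the optimum swings forever between O(log L) and (1/2 − ε)L. All results concern infinite populations, and the noise in each counterexample depends on the mutation operator.

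**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Theory

**Keywords:** Noisy fitness, truncation selection, mutation, non-convergence

## 1. INTRODUCTION

Truncation selection is one of the simplest ways to drive an evolutionary algorithm: score everyone, keep the best fraction θ, and breed from the survivors. When scores are noisy, it is not obvious what this procedure is searching for. Goschin, Littman, and Ackley [6] gave an answer in the infinite population model. If one genome has a larger upper θ-quantile than all the others, it takes over. They also showed that proportional selection finds the best mean, and that tournament selection can cycle. Truncation therefore appears to be one of the well-behaved rules.

Their theorems omit mutation, but their experiments include it. A small fraction of offspring are redrawn uniformly, and the authors report a similar picture when genomes mutate to nearby values instead. It is tempting to conclude that mutation merely blurs the limit. For proportional selection this is correct, by the Perron–Frobenius theorem [13].

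We show that for truncation selection the answer depends on the mutation operator.

- Uniform mutation always gives geometric convergence, under the continuity assumptions of [6] (Theorem 4.1).
- Every mutation operator with undoable moves, large diameter, and a low enough rate admits Gaussian noise that prevents convergence from almost every start (Theorem 4.3).
- Standard bit mutation on long strings fails in the same way on OneMax with suitable additive noise (Theorem 4.4).
- Below the error threshold, there is a noisy variant of OneMax on which the oscillation spans nearly the whole range from random strings to the optimum (Theorem 4.5).

The cycles in [6] arise because genomes beat one another nontransitively. Ours need no such disagreement. In Theorems 4.4 and 4.5 the fitness distributions are ordered by stochastic dominance, so all quantiles rank the genomes alike. The cause is instead a delay between a change in the selection threshold and its effect on the population.

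Section 2 describes the mechanisms, and Section 3 presents FloorMax. Section 4 contains the main proofs. Section 5 marks the limits of the counterexamples, and Section 6 discusses earlier work.

## 2. SELECTION AND MUTATION MECHANISMS

There are finitely many genomes. In each generation, every individual receives one fresh score from its genome's *fitness distribution*. The top fraction $\theta\in(0,1)$ survives, the survivors reproduce equally, and their offspring mutate. There is no crossover.

Genome $i$ has density $f_i$ and complementary cumulative distribution function (ccdf) $G_i$. As in [6], each $G_i$ is continuous and strictly decreasing on a common support, which we take to be $\mathbb R$. An offspring of genome $i$ becomes genome $j$ with probability $M_{ij}$. The matrix $M$ is always assumed irreducible.

In *uniform mutation*, an offspring is replaced, with probability $\mu\in(0,1)$, by a draw from a fixed distribution $q$ with all $q_j>0$. The experiments of [6] take all $q_j$ equal, but we do not require this.

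A mutation operator is *undoable* if $M_{ij}>0$ implies $M_{ji}>0$. Its *mutation graph* joins distinct $i$ and $j$ when $M_{ij}>0$. Local operators have graphs of large diameter. The diameter is at least 4000 for steps of $\pm1$ on 4001 integers, for single-bit flips on 4000 bits, and for adjacent swaps on permutations of 90 items.

In *standard bit mutation*, genomes are strings in $\{0,1\}^L$, and each bit flips independently with probability $\chi/L$ for a constant $\chi>0$. We write $\ell(g)$ for the number of zeros of $g$. The OneMax value of $g$ is $L-\ell(g)$, and the all-ones string is the *optimum*.

## 3. FLOORMAX: A HARMFUL GUARANTEE

FloorMax is noisy OneMax in which the optimum is partly insured against bad luck. Fix $0<\varepsilon\le1/8$ and $0<\chi<\ln(1/\theta)$. The bound on $\chi$ is the familiar error threshold of non-elitist populations [11], and it allows $\chi=1$ when $\theta=0.1$. Choose $\sigma>0$ so that

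$$\sigma\le\chi\varepsilon,\qquad \kappa:=\theta e^{\chi+3\sigma}<1 .$$

The noise $Z$ has a continuous, strictly decreasing ccdf with an exponential upper tail:

$$\Pr(Z\ge z)=\theta e^{-\sigma z/L}\qquad\text{for } z\ge -L .$$

A string $g$ scores $L-\ell(g)+Z$. There is one exception. With probability $\kappa$, the optimum scores the larger of $L+Z$ and a *floor* $W$, drawn uniformly from $[(1/2+\varepsilon)L-1,\ (1/2+\varepsilon)L]$. All draws are independent.

The resulting ccdfs meet the assumptions of Section 2. The upper θ-quantile of each string is exactly its OneMax value, and strings with more ones stochastically dominate strings with fewer.

Without the floor, survival probabilities are proportional to $e^{-\sigma\ell(g)/L}$ in every generation. The algorithm then coincides with proportional selection and converges. Adding the floor, which only improves the best genome, destroys this convergence.

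The reason is as follows. Near the optimum, selection is too weak to offset mutation, so the population slides toward random strings. Eventually the selection threshold falls below the floor. By then the optimum is extremely rare, and the rest of the population keeps deteriorating while it recovers. It then takes over abruptly, the threshold jumps above the floor, and the slide begins again.

## 4. INFINITE POPULATION ANALYSIS

We use the infinite population model [14] in the noisy form of [6]. Populations are row vectors, $\mathbf 1$ is the all-ones column vector, and $\rho$ denotes spectral radius. Put $D_i(x)=G_i(x)/\theta$ and $D(x)=\operatorname{diag}(D_i(x))$. A population $w^t$ determines a threshold $x^t$, survivors $y^t$, and the next population by

$$\sum_i w_i^tD_i(x^t)=1,\qquad y^t=w^tD(x^t),\qquad w^{t+1}=y^tM. \tag{1}$$

There is exactly one equilibrium $(w^*,x^*,y^*)$. Indeed, an equilibrium satisfies $y^*MD(x^*)=y^*$. By Perron–Frobenius, this says that $\rho(MD(x^*))=1$ and that $y^*$ is the normalized positive eigenvector. The function $\rho(MD(x))$ is continuous and decreases strictly from $1/\theta$ to $0$, so $x^*$ exists and is unique.

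Since (1) is continuous, a convergent trajectory must converge to $w^*$. We say that *almost no population converges* if the initial vectors with convergent trajectories have Lebesgue measure zero in the simplex.

### 4.1 Uniform Mutation: Convergence

**THEOREM 4.1.** (Convergence under uniform mutation) *Under uniform mutation, every initial population satisfies*

$$\|w^t-w^*\|_1\le2\,(1-\mu\min_j q_j)^t .$$

*Moreover, $x^*$ is the largest upper $\theta'$-quantile of any genome, for some $\theta'\in[\theta,\theta/(1-\mu))$.*

Thus the equilibrium threshold is still a best quantile, at a slightly shifted level.

PROOF. Let $r_i=(1-\mu)D_i(x^*)$. The equilibrium equation gives $r_i=1-\mu q_i/w_i^*\le1-\mu q_i$. Subtracting that equation from (1),

$$w_i^{t+1}-w_i^*=r_i(w_i^t-w_i^*)+(1-\mu)w_i^t\big(D_i(x^t)-D_i(x^*)\big).$$

If $x^t\ge x^*$, the last term is nonpositive for every $i$. The positive part of each coordinate therefore shrinks by at least the factor $r_i$. If $x^t\le x^*$, the same holds for the negative parts. For a difference of probability vectors, the positive parts and the negative parts each sum to half the $\ell_1$ norm. This proves the bound.

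Finally, take $\theta'=\max_iG_i(x^*)$. Equation (1) gives $\theta'\ge\theta$, and $r_i<1$ gives $\theta'<\theta/(1-\mu)$. □

### 4.2 Local Mutation: Instability

The values $G_i(x^*)$ determine the equilibrium. The densities $f_i(x^*)$ determine which genomes respond when the threshold moves. The next lemma exploits our freedom to choose the two separately.

**LEMMA 4.2.** (Instability criterion) *Let $M$ be invertible, and let $D=\operatorname{diag}(d_i)$ satisfy $0<d_i<1/\theta$ and $\rho(MD)=1$. Let $y^*$ be the probability vector with $y^*MD=y^*$, and put $w^*=y^*M$. Suppose that*

$$\beta\,(zI-MD)^{-1}\mathbf 1=0 \tag{2}$$

*for some probability vector $\beta$ and complex $z$ with $|z|>1$. Then there is $\eta>0$ such that almost no population converges whenever the densities are smooth and positive and, at some point $x^*$, satisfy*

$$G_i(x^*)=\theta d_i,\qquad |w_i^*f_i(x^*)-\beta_i|<\eta\qquad\text{for all } i. \tag{3}$$

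PROOF. By (3), the equilibrium is $(w^*,x^*,y^*)$. Let $T$ be the map $y^t\mapsto y^{t+1}$ on the open simplex. Differentiating (1), its derivative at $y^*$ acts on zero-sum row vectors by

$$J_{\tilde\beta}=MD\,(I-\mathbf 1\tilde\beta),$$

where $\tilde\beta$ is the probability vector proportional to $(w_i^*f_i(x^*))_i$.

Put $\delta=\beta(zI-MD)^{-1}$. Then $\delta\mathbf 1=0$ and $\delta MD=z\delta-\beta$, so $\delta J_\beta=z\delta$. By continuity, for small $\eta$ the matrix $J_{\tilde\beta}$ also has an eigenvalue outside the unit circle. The corresponding left eigenvector has sum zero, because $J_{\tilde\beta}\mathbf 1=0$.

The selection step is a diffeomorphism of the open simplex. Its inverse sends $y$ to $yD(x)^{-1}$, where $x$ is the unique solution of $\sum_i y_i/D_i(x)=1$. Since $M$ is invertible, $T$ has nonsingular derivative everywhere.

We now use a standard consequence of the center-stable manifold theorem [10]. If a $C^1$ self-map of a manifold has everywhere nonsingular derivative, then the points converging to a fixed point with an eigenvalue of modulus greater than one form a null set. The lemma follows. □

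Condition (3) is easy to meet. A Gaussian can have any tail probability in $(0,1)$ and any positive density at a given point. Also, one smooth positive density can be given arbitrary positive values, and arbitrary strictly decreasing tail probabilities in $(0,1)$, at finitely many prescribed points. So if the $d_i$ are distinct, translates of a single density will do.

**THEOREM 4.3.** (Non-convergence under local mutation) *Let $M$ be undoable, with a mutation graph of diameter at least 4000 and with $M_{ii}>\max(\theta,1/2)$ for all $i$. Then there are Gaussian fitness distributions for which almost no population converges. The same holds for a suitable family of translates of one smooth positive density.*

The off-diagonal entries of $M$ may be arbitrarily small and uneven. The idea is to lay out three compartments along a path, separated by unfit genomes. The first compartment responds to the threshold, but most of the population lives in the third. The response arrives late and overshoots.

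PROOF. The matrix $M$ is strictly diagonally dominant, hence invertible. Our task is to arrange that $0$ lies in the convex hull of the entries of $h=(zI-MD)^{-1}\mathbf 1$. We do so in four steps:

1. Choose the three compartments.
2. Choose $D$, allowing some zero entries.
3. Compute $h$ at the first compartment.
4. Perturb $D$ and apply Lemma 4.2.

**1. The compartments.**

Take a shortest path $g_0,\dots,g_{4000}$. It has no chords, so there are weights $\nu_j>0$ on it with $\nu_jM_{jk}=\nu_kM_{kj}$ for all its vertices $j,k$.

Consider the blocks $\{g_0,\dots,g_{1989}\}$ and $\{g_{1991},\dots,g_{3980}\}$. In each block, minimize $\max(\nu_a,\nu_b)$ over pairs of distinct nonadjacent vertices. Let $B$ be a block with the larger minimum. Let $a,b$ be a minimizing pair in the other block, with $b$ nearer to $B$.

Any three vertices of a path include a nonadjacent pair. Hence at most two vertices of $B$ have weight below $\max(\nu_a,\nu_b)$, and

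$$\nu(B)\ge1988\max(\nu_a,\nu_b)>2\cdot31^2\max(\nu_a,\nu_b). \tag{4}$$

Let $P$ be the segment from $a$ to the far end of $B$, numbered consecutively from $a$. It consists of $a$, a nonempty gap, $b$, a second nonempty gap, and $B$. The vertex $c=g_{4000}$ is neither in $P$ nor adjacent to it.

**2. The matrix $D$.**

For a positive vector $\phi$ on $P$, put $\hat\phi_j=\sum_{k\in P}M_{jk}\phi_k$. Set $d_j=\phi_j/\hat\phi_j$ on $P$ and $d_j=0$ elsewhere. The restriction of $MD$ to $P$ fixes the positive column vector $\hat\phi$, and all columns outside $P$ vanish. So $\rho(MD)=1$.

For $j,k\in P$ define

$$C_{jk}=\nu_j\phi_jM_{jk}\phi_k=C_{kj},\qquad \pi_j=\sum_{k\in P}C_{jk},\qquad m_j=\nu_j\phi_j .$$

Choose $\phi_a=(\nu_aM_{aa})^{-1/2}$ and $\phi_b=(\nu_bM_{bb})^{-1/2}$. On $B$, give $\phi$ the constant value $(\sum_{j,k\in B}\nu_jM_{jk})^{-1/2}$. Write $m_B=\sum_{j\in B}m_j$. Then $m_a\le\sqrt{2\nu_a}$, $m_b\le\sqrt{2\nu_b}$, and $m_B\ge\sqrt{\nu(B)}$. By (4),

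$$m_B>31\max(m_a,m_b). \tag{5}$$

Let $\tau>0$ be small, and put $R_j=\tau/C_{j,j+1}$. On each gap, give $\phi$ the constant value for which the $R_j$ sum to $1$ over the edges meeting that gap. This value exists and tends to $0$ with $\tau$. Consequently, as $\tau\to0$:

- $\pi_a$, $\pi_b$, and $\sum_{j\in B}\pi_j$ tend to $1$;
- $\pi_j$ and $m_j$ tend to $0$ in the gaps;
- $R_j$ tends to $0$ inside $B$.

**3. The response at $a$.**

Take $z=1+3\mathrm i\tau$, so that $|z|>1$. Write $h_j=\hat\phi_j\Psi_j/\tau$ on $P$. Multiplying row $j$ of $(zI-MD)h=\mathbf 1$ by $\nu_j\phi_j$ gives

$$3\mathrm i\,\pi_j\Psi_j+\frac1\tau\sum_{k\in P}C_{jk}(\Psi_j-\Psi_k)=m_j . \tag{6}$$

The vector $\Psi$ stays bounded. To see this, multiply (6) by $\overline{\Psi_j}$ and sum:

$$3\mathrm i\sum_j\pi_j|\Psi_j|^2+\sum_j\frac{|\Psi_j-\Psi_{j+1}|^2}{R_j}=\sum_jm_j\overline{\Psi_j}.$$

Taking real and imaginary parts, both sums on the left are $O(\|\Psi\|_\infty)$. Since $\pi_a\ge1$ and $\sum_jR_j$ is bounded, Cauchy–Schwarz gives $\|\Psi\|_\infty^2=O(\|\Psi\|_\infty)$.

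Next, summing (6) over $j\le k$ gives

$$\Psi_k-\Psi_{k+1}=R_k\sum_{j\le k}(m_j-3\mathrm i\,\pi_j\Psi_j).$$

The sum on the right is bounded, and it changes by $o(1)$ along each gap. It is zero when taken over all of $P$. Therefore every limit point of $\Psi$ has a constant value $\Psi_B$ on $B$ and satisfies

$$\begin{pmatrix}1+3\mathrm i&-1&0\\-1&2+3\mathrm i&-1\\0&-1&1+3\mathrm i\end{pmatrix}\begin{pmatrix}\Psi_a\\\Psi_b\\\Psi_B\end{pmatrix}=\begin{pmatrix}m_a\\m_b\\m_B\end{pmatrix}.$$

The determinant is $-36-18\mathrm i$, and Cramer's rule yields

$$90\,\Psi_a=(7m_a-5m_b-2m_B)+\mathrm i\,(m_B-26m_a-5m_b).$$

By (5), this has negative real part and positive imaginary part. So, as $\tau\to0$, the argument of $h_a$ tends to an angle strictly between $90^\circ$ and $180^\circ$.

**4. The perturbation.**

Row $c$ of $MD$ vanishes, so $h_c=1/z$, whose argument tends to $0^\circ$. The number $1/(z-1)$ has argument $270^\circ$. We can thus fix $\tau$ so that $0$ is interior to the triangle with vertices $h_a$, $h_c$, and $1/(z-1)$.

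Perturb the $d_i$ to be positive and distinct, and rescale them to restore $\rho(MD)=1$. For a small perturbation, $0$ remains inside the triangle. The third vertex equals $y^*h$, where $y^*$ is the left Perron probability vector of $MD$. Thus $0$ is a convex combination of the entries of $h$, which is (2).

Finally, $M_{ii}d_i\le\rho(MD)=1$ gives $d_i<1/\theta$. Lemma 4.2 and the remark after it complete the proof. □

### 4.3 Bit Mutation: Additive Noise

Standard bit mutation can turn any string into any other, so Theorem 4.3 does not cover it. We use instead the classical fact that multiplicative fitness keeps bits independent [15].

Fix $0<\varepsilon\le1/8$ and $0<\sigma\le\chi\varepsilon$ with $\theta e^\sigma<1$, and put $\lambda=e^{-\sigma/L}$. From now on $L$ is large, and implied constants depend only on $\theta,\chi,\varepsilon,\sigma$.

Let $Q_p$ be the distribution in which each bit is independently zero with probability $p$. Weighting it by $\lambda^{\ell(g)}$ gives $s(p)Q_{p'}$, where $p'=\lambda p/(1-(1-\lambda)p)$. Mutation then gives $s(p)Q_{\Phi(p)}$, where

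$$s(p)=(1-(1-\lambda)p)^L=e^{-\sigma p+O(1/L)},$$

$$\Phi(p)=p'+\frac\chi L(1-2p')=p+\frac{\chi(1-2p)-\sigma p(1-p)}{L}+O(L^{-2}).$$

The function $s$ is decreasing. The function $\Phi$ is increasing and maps $[0,1/2]$ into itself. Moreover,

$$\Phi(p)\le p+\frac\chi L,\qquad\text{and}\qquad \Phi(p)\ge p+\frac{\chi\varepsilon}{8L}\ \text{ if } p\le\frac12-\frac\varepsilon4 . \tag{7}$$

Hence the iterates $p_m=\Phi^m(0)$ increase to a fixed point $p_\infty\in[1/2-\varepsilon/4,\,1/2]$.

**THEOREM 4.4.** (Non-convergence on OneMax) *For every $\theta\in(0,1)$, every $\chi>0$, and all sufficiently large $L$, there is a smooth positive density $f$ with the following property. Under standard bit mutation, if fitness is OneMax plus independent noise with density $f$, then almost no population converges.*

PROOF. Let $u=1/s(p_\infty)$ and $d_g=u\lambda^{\ell(g)}$. Then $e^{\sigma/4}\le u\le e^\sigma<1/\theta$. Also $Q_{p_\infty}DM=Q_{p_\infty}$, so $\rho(MD)=1$. The matrix $M$ is invertible because $\chi/L\ne1/2$.

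Let $\beta$ be the point mass at the optimum. For $|\zeta|<1$, define

$$H(\zeta)=\beta(I-\zeta MD)^{-1}\mathbf 1=\sum_{m\ge0}u^mS_m\zeta^m,\qquad S_m=\prod_{r=1}^ms(p_r).$$

We claim that $H$ vanishes somewhere in the open unit disc. Suppose not. Grouping strings by their number of zeros shows that $H$ is rational, with at most $L+1$ zeros and $L+1$ poles. All of them have modulus at least $1$, and $H(0)=1$. Factoring $H$, the coefficient of $\zeta^m$ in $\log H$ has modulus at most $(2L+2)/m$.

On the other hand,

$$(1-\zeta)H(\zeta/u)=1-\sum_{r\ge1}(S_{r-1}-S_r)\zeta^r .$$

The differences $S_{r-1}-S_r$ are nonnegative, and the first $m$ sum to $1-S_m$. So the coefficient of $\zeta^m$ in the logarithm of the right side has modulus at most $-\ln S_m$. This is $O(m^2/L)$, because $p_r\le\chi r/L$. The coefficient of $\zeta^m$ in $\log H$ is therefore at least

$$u^m\big(1/m-O(m^2/L)\big).$$

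For $m=\lceil(8/\sigma)\ln L\rceil$ we have $u^m\ge L^2$, so this is at least $L^2/(2m)$, a contradiction.

Thus $H(\zeta)=0$ for some $0<|\zeta|<1$, and (2) holds with $z=1/\zeta$. Choose $f$ so that $\int_k^\infty f=\theta u\lambda^k$ for $k=0,\dots,L$. Let $f(0)$ be the reciprocal of the optimum's weight in $w^*$, and let $0<f(k)<\eta$ for $k=1,\dots,L$. Then (3) holds at $x^*=L$, and Lemma 4.2 applies. □

### 4.4 FloorMax: Full-Scale Oscillation

The preceding theorems do not say how large the fluctuations are. For FloorMax we can follow the entire trajectory.

**THEOREM 4.5.** (Oscillation on FloorMax) *Fix the parameters of Section 3, in particular $0<\chi<\ln(1/\theta)$, and let $L$ be sufficiently large. Run FloorMax with standard bit mutation from the uniform population. There is an infinite sequence of generations, with consecutive gaps $\Theta(L)$, along which the mean number of zeros is alternately greater than $(1/2-\varepsilon)L$ and at most $O(\log L)$.*

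PROOF. There are three steps:

1. Decompose the population into cohorts, and define troughs and peaks.
2. Show that a trough is followed by a peak after $\Theta(L)$ generations.
3. Show that a peak is followed by a trough after $\Theta(L)$ generations.

**1. Cohorts.**

Write $x^t=L(1-v_t)$ and $\bar v=1/2-\varepsilon$. The threshold lies between the smallest and largest θ-quantiles, so $0\le v_t\le1$. Hence

$$D_g(x^t)=e^{\sigma v_t}\lambda^{\ell(g)}$$

for every $g$, except that the floor may give the optimum a surplus.

Call the surplus survivors of generation $t$ the *cohort born at $t$*. In generation $t+m$ this cohort has *age* $m$ and distribution $Q_{p_m}$, and we call $p_m$ its *parameter*. The initial population is a cohort of infinite age, with parameter $\Phi^t(1/2)\ge p_\infty$.

Thus $w^t$ is a mixture of cohorts. All parameters are at most $1/2$, and older cohorts have larger parameters. Generation $t$ multiplies the mass of a cohort with parameter $p$ by $e^{\sigma v_t}s(p)\le e^\sigma$.

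Let $o_t$ be the weight of the optimum in $w^t$. Call generation $t$ *boosted* if $v_t\ge\bar v+1/L$. We use four facts.

(a) The cohort born at $t$ has initial mass at most $o_t/\theta$. It is empty if $v_t\le\bar v$, since the threshold is then above the floor.

(b) Always $o_t\ge2^{-L}$ and $o_{t+1}\ge e^{-\chi-\sigma}o_t$. In a boosted generation, $o_{t+1}\ge e^{2\sigma}o_t$. Indeed, a string escapes mutation with probability at least $e^{-\chi-\sigma}$. The optimum's value of $D$ is always at least $1$, and is at least $\kappa/\theta=e^{\chi+3\sigma}$ when boosted.

(c) From generation $r$ on, the total mass of the cohorts born before $r$ never increases. They have the smallest multipliers, and the average multiplier of all cohorts present is at most $1$.

(d) Suppose some cohorts have total mass at least $1-1/L$. If their parameters are at most $\alpha$, then $v_t\le\alpha+O(1/L)$. If their parameters are at least $\alpha\ge1/4$, then $v_t\ge\alpha-O(1/L)$. Both claims follow because the masses after selection sum to $1$. For the second, the newborn mass is $O(1/L)$ by (a), since $o_t\le1/L+e^{-L/4}$.

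A generation is a *trough* if $v_t>\bar v$ and every nonempty cohort has parameter at least $\bar v-L^{-1/2}$. Generation $0$ is a trough, by (d). At a trough, Jensen's inequality gives

$$1\ge\sum_gw_g^t\,e^{\sigma(v_t-\ell(g)/L)}\ge\exp\Big(\sigma v_t-\frac\sigma L\sum_gw_g^t\ell(g)\Big),$$

so the mean number of zeros exceeds $\bar vL$.

A generation is a *peak* if the cohorts older than $A$ have total mass at most $1/L$. Here $A=O(\log L)$ is an integer fixed in Step 2. At a peak, the mean number of zeros is at most $Lp_A+1\le\chi A+1$.

**2. From a trough to a peak.**

Let $t_1$ be a trough. Call the cohorts present at $t_1$ *old* and all later ones *new*. Let $N_t$ be the total new mass. Old cohorts contribute at most $e^{-L/4}$ to $o_t$, so (a) gives

$$N_{t+1}\le e^\sigma N_t+(N_t+e^{-L/4})/\theta,\qquad N_{t_1}=0 .$$

Let $t_2$ be the first generation with $N_{t_2}>1/L$. The recurrence shows that $t_2-t_1=\Omega(L)$.

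By (7), from some generation $t'=t_1+O(\sqrt L)$ on, all old parameters are at least $\bar v+L^{-1/2}$. By (d), every generation in $[t',t_2)$ is boosted. Then (b) shows that $t_2$ is finite and $t_2-t_1=O(L)$.

Fact (b) also gives

$$o_r\le e^{-2\sigma(t_2-r)}o_{t_2}\qquad\text{for } t'\le r<t_2 .$$

For $t_1\le r<t'$, the same bound holds with an extra factor $e^{O(\sqrt L)}$, and there $t_2-r=\Omega(L)$. The cohort born at $r$ has mass at most $o_re^{\sigma(t-r)}/\theta$ in generation $t$. Summing over $r$, for all $j,k\ge0$ the new cohorts born before $t_2-j$ have total mass

$$O\big(o_{t_2}e^{\sigma k}(e^{-\sigma j}+e^{-\Omega(L)})\big) \tag{8}$$

in generation $t_2+k$. Taking $j=k=0$ shows that $o_{t_2}=\Omega(1/L)$.

We next show that the old cohorts vanish quickly. Since $t_2-t_1=\Omega(L)$, (7) implies that from $t_2$ on their parameters exceed $\bar v$ by a positive constant. Each unboosted generation therefore multiplies their mass by at most a constant less than $1$. By (c), no generation increases it.

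Suppose $k_0$ of the $k$ generations starting at $t_2$ are unboosted. By (b),

$$1\ge o_{t_2+k}\ge o_{t_2}\,e^{2\sigma(k-k_0)-(\chi+\sigma)k_0},$$

and hence

$$k_0\ge\frac{2\sigma k-O(\log L)}{\chi+3\sigma}.$$

We can thus fix $k=O(\log L)$ so that the old mass at $t_2+k$ is at most $L^{-2}$.

Now put $j=k+\lceil(2/\sigma)\ln L\rceil$ and $A=j+k$. By (8), the new cohorts older than $A$ have mass $O(L^{-2})$ at $t_2+k$. So $t_2+k$ is a peak. None of the constants depends on which trough we started from.

**3. From a peak to a trough.**

Let $t_0$ be a peak, and let $t_1\ge t_0$ be the first generation with $v_{t_1}>\bar v$. By (a), all cohorts born in $[t_0,t_1)$ are empty.

Consider generation $t_0+m\le t_1$. Every nonempty cohort has parameter at least $p_m$. By (c), cohorts of total mass at least $1-1/L$ have parameter at most $p_{m+A}\le p_m+\chi A/L$.

By (7), $p_m$ reaches $1/2-\varepsilon/4$ within $O(L)$ steps. The lower bound in (d) then gives $t_1-t_0=O(L)$. At $m=t_1-t_0$, the upper bound in (d) gives

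$$p_m\ge\bar v-O(L^{-1}\log L)\ge\bar v-L^{-1/2}.$$

So $t_1$ is a trough. Since $p_m\le\chi m/L$, we also have $t_1-t_0=\Omega(L)$. Alternating Steps 2 and 3 proves the theorem. □

## 5. LIMITS OF THE COUNTEREXAMPLES

Our counterexamples choose the noise after the mutation rate. For large oscillations this order is unavoidable, because a clearly best genome stays dominant under any sufficiently rare mutation.

**PROPOSITION 5.1.** (Persistence of a clear winner) *Let $0<\gamma<1$. Suppose that, for some $x$, genome $n$ has $G_n(x)\ge\theta(1+\gamma)$ and all other genomes have $G_i(x)\le\theta(1-\gamma)$. If $M_{nn}\ge1-\mu>0$ and $w_n^0>0$, then*

$$\liminf_{t\to\infty}w_n^t\ge1-\frac{\mu}{\gamma(1-\mu)} .$$

PROOF. If $x^t\le x$, then $y_n^t\ge(1+\gamma)w_n^t$. Otherwise $1-y_n^t\le(1-\gamma)(1-w_n^t)$. In both cases $w_n^{t+1}\ge F(w_n^t)$, where

$$F(w)=(1-\mu)\,w\,(1+\gamma(1-w)).$$

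The map $F$ is increasing and concave on $[0,1]$. If the stated bound is positive, it is the unique positive fixed point of $F$, and all positive orbits of $F$ converge to it. □

Such $x$ and $\gamma$ exist whenever the best quantile is unique. Large oscillations therefore require $\gamma=O(\mu)$, that is, a near-tie on the scale of the mutation rate.

Three other restrictions should be kept in mind. Theorems 4.3 and 4.4 give no lower bound on the size of the fluctuations. The constant 4000 is not optimized, and we do not contradict the 64-genome experiments of [6]. Finally, FloorMax uses noise of scale $L$ and relies on weights exponentially small in $L$, so Theorem 4.5 makes no prediction for populations of practical size.

## 6. RELATED WORK

The quantile interpretation of truncation comes from [6] and was carried over to the cross-entropy method in [7]. Mallein et al. [12] combine noisy truncation with mutation on an unbounded trait space, where they study traveling waves and the speed of adaptation.

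Complicated dynamics are known in other genetic algorithm models. The cycles and chaos found by Wright and Agapie [16] use mutation that depends on the population. Those of Ficici, Melnik, and Pollack [5] use coevolutionary fitness. Wright and Cripe [17] obtain bistability under truncation with recombination. In our examples, both the mutation operator and the fitness distributions are fixed, and there is no recombination.

The closest precedent for the contrast between Theorems 4.1 and 4.3 lies in diploid population genetics. Building on Akin [1], Hofbauer [8] showed that mutation rates depending only on the target allele admit a Lyapunov function, whereas other rates permit limit cycles. Uniform mutation is also the basis of Kingman's house-of-cards model [9]. Diploid fitness depends on pairs of alleles, so those cycles do not transfer to haploid truncation, where individuals interact only through one threshold.

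The linear mechanism in Lemma 4.2, instability through delayed negative feedback, is not new. Bierkens and Ran [3] showed that a nonnegative rank-one perturbation can destabilize a singular M-matrix, a class of matrices that also arises in chemostats with mutation [2]. Coville and Girardin [4] give unstable equilibria of continuous-time competition models, including one with symmetric mutation. These are individual examples. Theorem 4.3 produces an instability for every operator in a broad class, using only the fitness distributions. The coefficient argument in Theorem 4.4 is modeled on Jentzsch's classical theorem on the zeros of partial sums. We know of no earlier proof of non-convergence for noisy truncation selection with a fixed mutation operator and fixed fitness distributions.

## 7. CONCLUSIONS

Convergence of noisy truncation selection in the infinite population model survives uniform mutation. It cannot be guaranteed for any undoable, low-rate operator of large diameter, or for standard bit mutation on long strings. Stochastic dominance among the genomes does not restore it, and on FloorMax the population crosses nearly the whole range between random and optimal strings forever.

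Several questions remain. We do not know the smallest diameter that forces a counterexample, or exactly which mutation matrices guarantee convergence. The additive noise in Theorem 4.4 is specially constructed, and we have not settled OneMax with Gaussian noise of constant variance. It would also be useful to know the smallest finite population that can sustain a large oscillation.
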